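# Differentiating the Ncut eigenvector by thresholding the spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cour, Gogin and Shi on the derivatives of Normalized Cut eigenvectors. The theorem concerns symmetric weight matrices with positive degrees whose $p^{th}$ eigenvalue is simple, with an eigenvector not orthogonal to a fixed reference vector. Near any such matrix, we write the eigenvector as an explicit function of the weights, using the binomial series for $s/\sqrt{s^2}$. This formula shows that the feasible set is open and that the eigenpair is real analytic on it, hence $C^\infty$. The derivative formulas then follow from the product rule. The proof needs no implicit function theorem, no complex integration and no prior result on the continuity of eigenvalues.

## 1 INTRODUCTION

Spectral methods such as Normalized Cut (Ncut) [13] read a segmentation off an eigenvector. Let $W$ be the weight matrix of a graph, $D$ its degree matrix, and $(X_p,\lambda_p)$ the $p^{th}$ eigenpair of $WX=\lambda DX$. To learn $W$ by gradient descent, one has to differentiate $X_p$ with respect to $W$. The main theorem of Cour-Gogin-Shi [3, Theorem 3.2] makes this possible. It states that $(X_p,\lambda_p)$ is $C^\infty$ wherever the degrees are positive, $\lambda_p$ is simple and a reference vector fixes the sign of $X_p$, and it gives both derivatives. Our aim is to prove this theorem with as little machinery as we can.

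The difficulty is to show that the derivatives exist, because the eigenvalue equation defines $X_p$ only implicitly. Bach-Jordan [1] sidestepped it by differentiating an approximation given by the power method. The proof of Cour-Shi [4], as summarized in [3], invokes the implicit function theorem, as Magnus [11] had done for standard eigenvectors. Lax [10] and Castillo-Zaballa [2] apply that theorem to the characteristic polynomial, then recover an eigenvector from minors. These arguments produce a local branch of eigenpairs, which must still be identified as the $p^{th}$ one. Kato [8] instead obtains the projector onto the eigenvector by integrating the resolvent along a complex contour. Greenbaum-Li-Overton [5] and Texier [14] give streamlined accounts of this approach, which is the closest to ours.

Our proof cuts the spectrum at two fixed thresholds, one on each side of $\lambda_p$. The projector onto the eigenvectors above a threshold is given by a real power series. The traces of the two projectors keep track of the index $p$, and their difference gives the eigenvector.

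The ingredients are classical. Applying a smooth projector to a fixed vector, and using the constancy of its rank, are standard in perturbation theory [8]. Splitting and counting eigenvalues with the matrix sign function is a numerical technique found in Roberts [12] and Howland [7]. The binomial expansion of the sign underlies the iterations of Kenney-Laub [9]; see also Higham [6]. Our contribution is to assemble them into a complete elementary proof of the theorem.

Sec. 2 fixes the notation, Sec. 3 contains the proof, and Sec. 4 compares it with earlier ones.

## 2 PROBLEM SETUP

Let $S_n$ be the space of real symmetric $n\times n$ matrices. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. We write $A^\dagger$ for the Moore-Penrose pseudo-inverse, so that $A^\dagger A$ is the orthogonal projector onto $(\ker A)^\perp$. "Analytic" means real analytic. Such maps are $C^\infty$ and are closed under composition.

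### 2.1 SPECTRAL FORMULATION

Let $W\in S_n$ have positive degrees, $W\mathbf 1>0$. Individual weights may be negative. Put
$$D=\mathrm{diag}(W\mathbf 1),\qquad M=D^{-1/2}WD^{-1/2}.$$
Since $D$ is diagonal and positive, $D^{-1/2}$ and $M$ are analytic in $W$. The substitution $x=D^{-1/2}u$ turns $Wx=\lambda Dx$ into $Mu=\lambda u$. The generalized eigenvalues are therefore those of the symmetric matrix $M$. We list them with multiplicity as $\lambda_1\ge\dots\ge\lambda_n$, and set $\lambda_0=+\infty$, $\lambda_{n+1}=-\infty$.

### 2.2 FEASIBLE GRAPH WEIGHTS

**Definitions** Fix $1\le p\le n$ and $Y\in\mathbb R^n$. As in [3], the feasible set is
$$S_n^{p,Y}=\{W\in S_n:\ W\mathbf 1>0,\ \ \lambda_p\text{ is simple},\ \ \ker(W-\lambda_pD)\not\subset Y^\perp\}.$$
For feasible $W$, the Ncut eigenvector $X_p$ is the unique vector satisfying
$$WX_p=\lambda_pDX_p,\qquad \|X_p\|=1,\qquad Y^TX_p>0.$$

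## 3 DIFFERENTIATING THE EIGENVECTOR

### 3.1 PRINCIPLE OF THRESHOLDING

For invertible $S\in S_n$, let $\Pi(S)$ be the orthogonal projector onto the span of the eigenvectors of $S$ with positive eigenvalue. We compute it from the binomial series
$$(1-z)^{-1/2}=\sum_{k\ge0}c_kz^k\quad(|z|<1),\qquad c_k=4^{-k}\binom{2k}{k}\in(0,1].$$
Setting $z=1-s^2$ and multiplying by $s$ gives, for real $s$,
$$\mathrm{sign}(s)=s\sum_{k\ge0}c_k(1-s^2)^k\qquad\text{when }|1-s^2|<1. \tag{1}$$

**Prop. 3.1 (Thresholding is analytic)** *The map $\Pi$ is analytic on the open set of invertible matrices in $S_n$. On this set, the number of positive eigenvalues is locally constant.*

*Proof.* Fix an invertible $S_0$. Dividing all matrices by the constant $\|S_0\|$ does not change $\Pi$, so we may assume $\|I-S^2\|<1$ for $S$ near $S_0$. Then
$$2\,\Pi(S)=I+S\sum_{k\ge0}c_k(I-S^2)^k, \tag{2}$$
because by (1) the two sides agree on a basis of eigenvectors of $S$.

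The right side is analytic because $F(N)=\sum_k c_kN^k$ is analytic on $\|N\|<1$. To check this, write $H=\sum h_{ij}e_ie_j^T$ and multiply out $(N+H)^k$. The norms of the terms add up to at most $(\|N\|+\sum|h_{ij}|)^k$, which is summable over $k$ for small $H$. So $F(N+H)$ is an absolutely convergent power series in the $h_{ij}$.

Finally, the number of positive eigenvalues is $\mathrm{tr}\,\Pi(S)$, which is continuous and integer valued. ∎

### 3.2 THE MAIN THEOREM

**Theorem 3.2 (Derivative of Ncut eigenvector)** *The set $S_n^{p,Y}$ is open in $S_n$, and $W\mapsto(X_p,\lambda_p)$ is analytic on it, hence $C^\infty$. Along every $C^1$ path $W(t)$ in $S_n^{p,Y}$, with primes denoting $d/dt$,*
$$\lambda_p'=\frac{X_p^T(W'-\lambda_pD')X_p}{X_p^TDX_p}, \tag{3}$$
$$X_p'=-(W-\lambda_pD)^\dagger\,(W'-\lambda_pD'-\lambda_p'D)\,X_p. \tag{4}$$

*Proof.* Fix a feasible $W_0$, and choose constants $a,b$ such that, at $W_0$,
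$$\lambda_{p+1}<a<\lambda_p<b<\lambda_{p-1}. \tag{5}$$
This says exactly that $M-aI$ and $M-bI$ are invertible, with $p$ and $p-1$ positive eigenvalues respectively. By Prop. 3.1, (5) holds for all $W$ near $W_0$.

For such $W$, the eigenvalue $\lambda_p$ is simple, and $\Pi(M-aI)-\Pi(M-bI)=uu^T$, where $u$ is either unit eigenvector of $M$ for $\lambda_p$. The vector $x=D^{-1/2}u$ spans $\ker(W-\lambda_pD)$, and
$$V(W):=D^{-1/2}\big[\Pi(M-aI)-\Pi(M-bI)\big]D^{-1/2}\,Y=(x^TY)\,x. \tag{6}$$
By Prop. 3.1, $V$ is analytic. It is nonzero at $W_0$, hence nonzero near $W_0$. There $Y^TV=(x^TY)^2>0$, so $W$ is feasible and
$$X_p=\frac{V}{\|V\|},\qquad \lambda_p=\frac{V^TWV}{V^TDV}.$$
This proves openness and analyticity.

Along a $C^1$ path, put $A=W-\lambda_pD$ and differentiate $AX_p=0$:
$$AX_p'=-(W'-\lambda_pD'-\lambda_p'D)X_p. \tag{7}$$
Since $X_p^TA=0$, multiplying (7) by $X_p^T$ gives (3). Since $\|X_p\|=1$, the vector $X_p'$ lies in $X_p^\perp=(\ker A)^\perp$, so $A^\dagger AX_p'=X_p'$. Multiplying (7) by $A^\dagger$ gives (4). ∎

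The last paragraph is the usual computation, and (7) also appears in [3].

### 3.3 PROPERTIES OF THE CONSTRUCTION

**Standard eigenvectors.** The proof uses only that $D$ is a positive diagonal matrix depending analytically on $W$. Taking $D=I$ and dropping the condition $W\mathbf 1>0$ proves the companion statement of [3] for the problem $WX=\lambda X$.

**Several eigenvectors.** Suppose only that $W_0\mathbf 1>0$ and that $\lambda_{K+1}<a<\lambda_K$ at $W_0$. By Prop. 3.1, the projector onto the top $K$ eigenvectors of $M$ equals $\Pi(M-aI)$ near $W_0$ and is analytic there, even if some of these $K$ eigenvalues coincide. This recovers the classical fact needed for $K$-way partitioning.

**Pathological cases.** Each feasibility condition has one role. Positive degrees define $M$, simplicity leaves room for the thresholds in (5), and the condition on $Y$ keeps the vector (6) from vanishing.

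## 4 COMPARISON BETWEEN THE DIFFERENT PROOFS

Once smoothness is known, (3) and (4) are immediate, so the proofs differ in how they reach that point. The theorem concerns the $p^{th}$ largest eigenvalue. A complete proof must therefore show both that some eigenpair moves smoothly and that it stays in position $p$.

| Approach | Source of smoothness | What must be checked | Why the index stays $p$ |
|---|---|---|---|
| Eigenvalue equation [4, 11] | Implicit function theorem in $n+1$ unknowns | A bordered Jacobian is invertible | Separate argument, such as continuity of ordered eigenvalues |
| Characteristic polynomial [2, 10] | Scalar implicit function theorem, then minors | The root is simple and some minor of order $n-1$ is nonzero | Separate argument, as above |
| Resolvent [5, 8, 14] | Contour integral and residues | The contour avoids the spectrum | Eigenvalues are counted inside the contour and located outside it |
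| Sec. 3 | Binomial series | $a$ and $b$ are not eigenvalues | Traces of the projectors already in (6) |

Compared with the first two approaches, three steps disappear: the existence theorem for implicit equations, the nondegeneracy computation, and the separate result on continuity of eigenvalues. They are replaced by Prop. 3.1 alone, which is proved in full above.

The third approach shares our use of projectors, and it too could track the index by traces if one used two contours. The saving there is that the resolvent, the contour and the residue calculation are replaced by the real identity (1), applied to one eigenvector at a time.

The earlier methods also cover nonsymmetric matrices, which we do not treat. Symmetry is already a hypothesis in [3], so the theorem is obtained at full strength.
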